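# LEARNING FROM UNVERIFIABLE FEEDBACK AS A DELAY PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server that never sees a label must learn from a proxy, such as its agents' reported confidence. The proxy may be wrong in every round and still be nearly right in total. Its *drift* $C$, the largest error in its running sums, determines how fast the server can safely learn. Yet the server can never measure $C$. We determine the cost of this ignorance, up to absolute constants, for every online linear optimisation problem. With $n$ experts and $T$ rounds, one strategy has regret $O(\sqrt{CT\ln n\,\ln(eC)})$ simultaneously for all $C\ge1$, and the factor $\ln(eC)$ is unavoidable. An unknown drift $C$ thus costs as much as a known feedback delay of $C\ln(eC)$ rounds. More generally, we characterise the whole trade-off between regret under exact feedback and regret at every drift level. The optimal strategy comes from minimax duality, and an explicit rule taking $O(n)$ time per round is within a factor $O(\sqrt{\ln T})$ of it. As consequences, a label-free server can compete with its best agent and with centralised logistic regression, with no independence assumption and no knowledge of how well its agents are calibrated.

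## 1 INTRODUCTION

Anonymous (2027) study vertical federated learning (VFL) in which the server receives only the agents' outputs and labels are never revealed. They propose Trust-Based Perpetual Voting (TBPV), which rewards agreement with the collective decision. They also show that no label-free rule is no-regret on every distribution. This leaves open which guarantees are attainable.

Any guarantee must depend on the quality of whatever stands in for the labels. Their agents are modelled as calibrated, so confidence is a natural substitute. If it drifts from the truth by at most $C$, exponential weights with rate $\eta$ has regret $O(\ln n/\eta+\eta CT)$, and the right rate gives $O(\sqrt{CT\ln n})$. But choosing that rate requires $C$, and computing $C$ requires labels. The usual remedies do not apply. A doubling trick has no violation to detect, and a master algorithm over several rates would rely on the same unreliable feedback.

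We show that adaptation is nevertheless possible, and we find its exact price (Theorems 4.2 and 5.2). The characterisation holds for every compact convex decision set and every norm, with constants independent of the dimension. An efficient rule (Theorem 4.3) shows the mechanism: it slows down when it appears to be doing too well.

**Related Work:** Delayed feedback is the closest classical model. Weinberger & Ordentlich (2002) solve it for a known delay, and Joulani et al. (2016) adapt to delays that the learner observes. With anonymous feedback the delay is hidden. Cesa-Bianchi et al. (2018) assume a bound on it, while Wang et al. (2021) dispense with the bound at a $T^{2/3}$ rate for adversarial bandits. Bounded accumulated gradient error also underlies error-feedback analyses (Stich & Karimireddy, 2020), whose step sizes depend on the error level. Logarithmic prices of adaptation are known in estimation (Lepski, 1990) and stochastic optimisation (Carmon & Hinder, 2024).

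On the label-free side, Liu & Helmbold (2020) learn from peer predictions under a noise model, and Balsubramani & Freund (2015) combine classifiers with known accuracy bounds. Kong et al. (2026) use a calibrated reference in place of labels, and Guo et al. (2026) aggregate calibrated forecasts against a robust benchmark. Using calibration as a substitute for labels is therefore not our idea. Our contribution is optimal adaptation to an error level that is never observed, for which we know of no earlier result.

## 2 SETUP

**The Protocol:** Fix a horizon $T\ge2$, a compact convex set $\mathcal W\subset\mathbb R^N$ with at least two points, and a norm $\|\cdot\|$ with unit ball $\mathcal Z$. In round $t$ the server chooses $w_t\in\mathcal W$ and suffers $\langle w_t,\ell_t\rangle$, where $\ell_t\in\mathcal Z$. It observes neither $\ell_t$ nor its loss. It observes only a *proxy* $g_t\in\mathcal Z$. Both sequences are arbitrary. The case of $n$ experts is $\mathcal W=\Delta([n])$ with the $\ell_\infty$ norm.

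**Measuring Performance:** The *regret* and the *drift* are
$$R=\sum_{t\le T}\langle w_t,\ell_t\rangle-\min_{u\in\mathcal W}\sum_{t\le T}\langle u,\ell_t\rangle,\qquad D=\max_{t\le T}\Big\|\sum_{s\le t}(\ell_s-g_s)\Big\|.$$
The total error $\sum_t\|\ell_t-g_t\|$ can be of order $T$ even when $D\le1$.

**Server Strategies:** A strategy $\sigma$ maps past proxies to decisions. For an integer $C\ge0$, let $R_\sigma(C)$ be its worst expected regret over sequences with $D\le C$. Our upper bounds use deterministic strategies. Our lower bounds allow the server to randomise, and even to see $g_t$ before choosing $w_t$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

## 3 PROXIES AS SERVER FEEDBACK

### 3.1 Agreement is Insufficient

TBPV scores agents by agreement with the outcome. This can fail as soon as agents share features.[^1]

[^1]: Proofs are deferred to the appendices.

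**Proposition 3.1.** *For every TBPV rule satisfying axioms (A1)–(A3) of Anonymous (2027), with initial trust $\gamma_0>0$ and top-label ballots, there are calibrated, better-than-chance agents for which its expected regret against the best agent is $0.4\,T$.*

### 3.2 Delay Preliminaries

Let $h(x)=\max_{w\in\mathcal W}\langle w,x\rangle$, and define
$$V(m)=\sup\ \mathbb E\,h(d_1+\dots+d_m),$$
where the supremum is over $\mathcal Z$-valued martingale difference sequences on finite probability spaces. Up to a constant, $V(m)$ is the minimax regret over $m$ rounds with exact feedback (Abernethy et al., 2009). For integers $d\ge1$, put
$$W(d)=d\,V(\lceil T/d\rceil)\quad(d\le T),\qquad W(d)=W(T)\quad(d>T).$$
This is the usual regret scale for a known delay of $d$ rounds.

**Lemma 3.2.** *For all positive integers $a$, $m$ and $d\le d'$:*

1. *$V$ is nondecreasing and subadditive;*
2. *$V(am)\ge\sqrt{a/12}\;V(m)$;*
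3. *$W(ad)\le aW(d)$ and $W(d)\le2W(d')$.*

## 4 ADAPTING TO UNKNOWN DRIFT

### 4.1 The Optimal Guarantee

The server first chooses a *baseline* $R_0\ge V(T)$, the order of regret it accepts when the proxy is exact. This choice determines its guarantee at every drift level.

**Definition 4.1 (Frontier).** For an integer $C\ge1$, let $k(C)$ be the least integer $k\ge1$ with $W(kC)\le2^kR_0$. The *frontier* is $\rho(C)=2^{k(C)}R_0$.

In words, if the regret is $k$ doublings above the baseline, then drift $C$ acts as delay $kC$.

**Theorem 4.2 (Adaptation).** *For every $\mathcal W$, norm, $T$ and $R_0\ge V(T)$, there is a deterministic strategy $\sigma$ such that*
$$R_\sigma(C)\lesssim\rho(C)\qquad\text{for all }C\ge1\text{ simultaneously.}$$

The proof studies a Bayesian server. Its error splits into martingales, one for each time scale, whose increments are controlled by its posterior belief about the drift. That belief is itself a martingale, and its running maximum supplies the logarithm.

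### 4.2 An Efficient Mechanism

Suppose $\mathcal W$ lies in the unit ball of the dual norm $\|\cdot\|_*$. Let $\Psi:\mathcal W\to[0,1]$ be continuous and $(1/L)$-strongly convex in that norm, with $L\ge1$. For experts, rescaled negative entropy gives $L=\max\{1,\ln n\}$. Put $J=\lceil\log_2T\rceil$ and $\beta=1-1/(2J)$.

The rule runs in epochs, each with a budget $\lambda$. The first budget is $\lambda_0=\sqrt{JLT}$. Within an epoch, number the rounds from $1$, and let $t^-$ be $t$ with its lowest nonzero binary digit cleared.

- **Update.** Set $H_0=\lambda\Psi$ and $H_t(w)=\beta\big(H_{t^-}(w)+\sum_{t^-<s\le t}\langle w,g_s\rangle\big)$.
- **Play.** Choose $w_t=\arg\min_{\mathcal W}H_{t-1}$.
- **Slow down.** Once the *surplus* $S_t=\min_u\sum_{s\le t}\langle u-w_s,g_s\rangle$ reaches $10\lambda$, start a new epoch with budget $2\lambda$.

**Theorem 4.3.** *This rule satisfies $R_\sigma(C)\lesssim\sqrt{CTL\,\ln(eC)\ln T}$ for all $C\ge1$. For $n$ experts it uses $O(n)$ arithmetic operations per round.*

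Drift hurts a server whose weights move. The discounting makes movement at every time scale earn surplus, which the server can observe. The surplus then pays for switching to a slower rate, whether or not the proxy was misleading.

## 5 THE PRICE OF ADAPTATION

**Theorem 5.1 (Trade-off).** *For every $\mathcal W$, norm and strategy $\sigma$, and all integers $C,k\ge1$,*
$$R_\sigma(C)\ \ge\ \tfrac1{16}W(kC)-(2^{k-1}-1)\,R_\sigma(0).$$

The adversary shows $k$ signals of doubling strength. A server with small $R_\sigma(0)$ must react to them, and each reaction can be turned against it.

Taking $k=1$ here and $R_0=2W(C)$ in Theorem 4.2 shows that the minimax regret for *known* drift is $\asymp W(C)$. Larger $k$ gives the converse to Theorem 4.2.

**Theorem 5.2 (The frontier is optimal).** *If $R_0\ge V(T)$ and $R_\sigma(0)\le R_0$, then $\max\{R_\sigma(C),R_0\}\ge2^{-15}\rho(C)$ for every $C\ge1$.*

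Once the baseline is fixed, there is therefore no further trade-off between drift levels. A single strategy is optimal at all of them, up to constants.

**Corollary 5.3 (Polynomial rates).** *Suppose $V(m)\asymp\min\{m,L^{1-\alpha}m^\alpha\}$ with $L\ge1$ and $\alpha\in[\frac12,1)$, and let $R_0=aV(T)$ with $a\ge1$. Then, with constants depending on $\alpha$ and $a$,*
$$\rho(C)\asymp\min\big\{T,\ T^\alpha\,(LC\ln(eC))^{1-\alpha}\big\}.$$
*In particular, for $n\ge2$ experts, $\rho(C)\asymp\min\{T,\sqrt{CT\ln n\,\ln(eC)}\}$.*

For a fixed number of experts, a strategy that is rate-optimal under exact feedback can thus remain no-regret at drift $C$ exactly when $C=o(T/\ln T)$.

## 6 RESULTS FOR VERTICAL FEDERATED LEARNING

### 6.1 Competing with the Best Agent

Agent $i\in[n]$, where $n\ge2$, reports a soft prediction $\hat p_i^t$ with top label $\hat y_i^t$ and confidence $c_i^t=\max_y\hat p_i^t(y)$. Set $\ell_{t,i}=\mathbf 1[\hat y_i^t\ne y^t]$ and $g_{t,i}=1-c_i^t$. The drift is the largest gap, over agents and times, between an agent's total confidence and its number of correct votes.

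**Corollary 6.1.** *There is a label-free server, not depending on $C$, with the following guarantee for every $C\ge1$. On every sequence with drift at most $C$, its expected number of mistakes exceeds the best agent's by $O(\sqrt{CT\ln n\,\ln(eC)})$.*

On the instance of Proposition 3.1 the expected drift is $O(\sqrt T)$, so this server is no-regret there.

A real server sees the current ballots and may output any label. This freedom does not remove the logarithm.

**Theorem 6.2.** *There are absolute constants $c,C_0>0$ such that the following holds for two labels, $C\ge C_0$ and $T\ge5C\ln C\ln n$. Every label-free server either has expected regret above $C^{1/4}\sqrt{T\ln n}$ on a sequence with drift at most $2$, or has expected regret at least $c\sqrt{CT\ln n\,\ln C}$ on a sequence with drift at most $C$.*

### 6.2 Competing with the Non-Federated Model

Let agent $i$ hold features $x_i^t$ of Euclidean norm at most $1$, a local predictor $\hat p_i^t$, and a private matrix $U_i^t$ of Frobenius norm at most $B$. It sends only the class scores $U_i^tx_i^t$. The server broadcasts $\hat p^t=\operatorname{softmax}(\sum_iU_i^tx_i^t)$. Each agent updates $U_i^t$ by the strategy of Theorem 4.2 with baseline $V(T)$, using the proxy gradient $(\hat p^t-\hat p_i^t)(x_i^t)^\top$.

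**Corollary 6.3.** *Let $e_y$ be the indicator vector of label $y$, and put*
$$C_i=1+\max_t\Big\|\sum_{s\le t}(\hat p_i^s-e_{y^s})(x_i^s)^\top\Big\|_F .$$
*On every sequence, the log loss of $\hat p^t$ exceeds that of the best centralised logistic model with blocks of norm at most $B$ by $O\big(B\sum_i\sqrt{C_iT\ln(eC_i)}\big)$.*

The comparator has all the features and all the labels. The summands in $C_i$ have mean zero whenever $\hat p_i$ is the population logistic fit on agent $i$'s own features, even if that model is misspecified. Kundu et al. (2019) use such score equations to combine regressions offline.

### 6.3 Anonymous Delays

**Corollary 6.4.** *Suppose each $\ell_t$ is split into nonnegative fractions delivered during rounds $t,\dots,t+d$, and the server sees only each round's total delivery. One strategy has regret $O(\rho(2d))$ for all $d\ge1$.*

We do not claim that Corollaries 6.3 and 6.4 are tight in their more structured settings.

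## 7 CONCLUSION

A server need not know how reliable its feedback is. Theorems 4.2 and 5.2 give the best attainable guarantee for every online linear problem, and at polynomial rates unknown drift $C$ costs the same as delay $C\ln(eC)$. Two limitations remain. The optimal strategy is non-constructive, and we do not know whether an efficient rule can avoid the extra $\sqrt{\ln T}$. Also, the guarantees depend on the realised drift, which may grow if agents retrain their local predictors on the collective decision.

## A PROOFS FOR SECTION 3

*Proof of Proposition 3.1.* Let the label be a uniform bit, known to agent 1. Let $m>1/\gamma_0$ other agents share one feature that equals the label with probability $0.6$, and let them report it with confidence $0.6$. The axioms keep trust in $[0,1]$ and ensure that agreement never lowers it. By induction, the bloc always has total trust at least $m\gamma_0>1$ and wins every round. It errs with probability $0.4$, while agent 1 never errs. □

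*Proof of Lemma 3.2.* For (1), append zero increments, and use subadditivity of $h$ with conditioning.

For (2), let $\mathfrak R(m)=\sup\mathbb E\,h(\sum_{t\le m}\xi_tz_t)$, where the $\xi_t$ are independent uniform signs and $z_t\in\mathcal Z$ is a function of $\xi_1,\dots,\xi_{t-1}$. Sequential symmetrisation (Rakhlin et al., 2015) gives $V(m)\le2\mathfrak R(m)$.

We now use the repetition argument of Ben-David et al. (2009). Present $z_t$ for $a$ steps with independent signs of sum $X_t$. Let $\xi_t$ be the sign of $X_t$, with ties broken by the first step. By symmetry $|X_t|$ is independent of $\xi_t$. Hölder's inequality and $\mathbb EX_t^4\le3a^2$ give $\mathbb E|X_t|\ge\sqrt{a/3}$. Jensen's inequality, conditionally on all the $\xi_t$, yields $V(am)\ge\sqrt{a/3}\,\mathfrak R(m)$.

For (3), the first inequality follows from monotonicity of $V$. For the second we may assume $d'\le T$. Then $\lceil T/d\rceil\le\lceil d'/d\rceil\lceil T/d'\rceil$ and $d\lceil d'/d\rceil\le2d'$, so subadditivity applies. □

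## B PROOF OF THEOREM 4.2

Translating $\mathcal W$ changes neither regret nor $V$, so assume $0\in\mathcal W$. Then $h$ is nonnegative and sublinear, and
$$h(x)\le h(x)+h(-x)\le2V(1)\|x\|.\tag{1}$$
All probability spaces in this appendix are finite.

### B.1 Martingales with Uneven Increments

The first lemma uses a decomposition in the style of Davis (1970).

**Lemma B.1.** *For every martingale difference sequence $(d_t)$ in $\mathbb R^N$ and every integer $m\ge1$,*
$$\mathbb E\,h\Big(\sum_td_t\Big)\le V(m)\Big(32\,\mathbb E\max_t\|d_t\|+\frac4m\,\mathbb E\sum_t\|d_t\|\Big).$$

*Proof.* **Bounded increments.** Suppose first that $\|d_t\|\le1$, and let $\tau$ be a stopping time, possibly infinite. Divide the times after $\tau$ into consecutive groups, closing a group as soon as the norms of its increments add up to at least $1$. By optional stopping, the group sums form a martingale difference sequence. Their norms are at most $2$.

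Combine the groups into consecutive bundles of $m$. Given the history at its start, a bundle's sum has expected $h$-value at most $2V(m)$. At most $\mathbf 1[\tau<\infty]+\sum_t\|d_t\|/m$ bundles start. Hence
$$\mathbb E\,h\Big(\sum_{t>\tau}d_t\Big)\le2V(m)\Big(\Pr(\tau<\infty)+\frac1m\mathbb E\sum_t\|d_t\|\Big).\tag{2}$$

**General increments.** For $a\in\mathbb Z$, put
$$y_t^a=d_t\,\mathbf 1[2^{a-1}<\|d_t\|\le2^a],\qquad d_t^a=y_t^a-\mathbb E_{t-1}y_t^a.$$
Then $d_t=\sum_ad_t^a$ and $\|d_t^a\|\le2^{a+1}$. Let $\tau_a$ be the first time that $y_t^a\neq0$, and let $p_a=\Pr(\tau_a<\infty)$. Since the event $\{t\le\tau_a\}$ is predictable,
$$\mathbb E\sum_{t\le\tau_a}\|d_t^a\|\le2\,\mathbb E\sum_{t\le\tau_a}\|y_t^a\|\le2^{a+1}p_a.$$
Apply (1) up to time $\tau_a$, and (2), rescaled, afterwards. This gives
$$\mathbb E\,h\Big(\sum_td_t^a\Big)\le V(m)\Big(8\cdot2^ap_a+\frac4m\mathbb E\sum_t\|y_t^a\|\Big).$$
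If $\tau_a<\infty$ then $2^a<2\max_t\|d_t\|$. Thus $\sum_a2^ap_a\le4\,\mathbb E\max_t\|d_t\|$, and summing over $a$ completes the proof. □

### B.2 One Drift Level

The next lemma uses a dyadic form of martingale approximation (Gordin, 1969; Peligrad & Utev, 2005). The vectors $x_t$ need not be adapted.

**Lemma B.2.** *Let $(\mathcal F_t)_{t=0}^T$ be a filtration, $A$ an event of probability $\pi>0$, and $C,k\ge1$ integers. Suppose $\|x_t\|\le2\cdot\mathbf 1_A$ and $\|\sum_{s\le t}x_s\|\le C\,\mathbf 1_A$ for all $t$. Then*
$$\mathbb E\,h\Big(\sum_t(\mathbb E_{t-1}x_t-x_t)\Big)\lesssim\pi\Big(1+\frac{\ln(e/\pi)}k\Big)W(kC).$$

*Proof.* If $kC>T$, (1) bounds the left side by $8\pi TV(1)=8\pi W(kC)$. So assume $kC\le T$.

Put $\pi_t=\Pr(A\mid\mathcal F_t)$ and $\pi^*=\max_t\pi_t$. Doob's maximal inequality gives
$$\mathbb E\pi^*\le\int_0^1\min\{1,\pi/s\}\,ds=\pi\ln(e/\pi).\tag{3}$$

**Decomposition.** At level $j\ge0$, divide $[T]$ into $n_j=\lceil T/(2^jC)\rceil$ consecutive blocks of length $2^jC$, truncating the last. Let $j^*$ be the first level with one block. Write $r_j(t)$ for the last round of the level-$j$ block containing $t$. Then
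$$x_t-\mathbb E_{t-1}x_t=(\mathbb E_{r_0(t)}-\mathbb E_{t-1})x_t+\sum_{j=1}^{j^*}(\mathbb E_{r_j(t)}-\mathbb E_{r_{j-1}(t)})x_t+(x_t-\mathbb E_Tx_t).$$
Summed over $t$, the last term has expected norm at most $2C\pi$. By (1) it contributes at most $4C\pi V(1)$.

For a level-$j$ block $I$, let $d_I$ be the sum over $t\in I$ of the level-$j$ term. At level $0$,
$$\|d_I\|\le2\sum_{t\in I}(\pi_{\max I}+\pi_{t-1}).$$
At level $j\ge1$, only the first sub-block $I'$ of $I$ contributes. Since sums of $x_t$ over intervals have norm at most $2C\,\mathbf 1_A$,
$$d_I=(\mathbb E_{\max I}-\mathbb E_{\max I'})\sum_{t\in I'}x_t,\qquad\|d_I\|\le2C(\pi_{\max I}+\pi_{\max I'}).$$
In both cases $d_I$ is $\mathcal F_{\max I}$-measurable and has mean zero given $\mathcal F_{\min I-1}$. Each level is therefore a martingale difference sequence with
$$\|d_I\|\le4C\pi^*,\qquad\mathbb E\|d_I\|\le4C\pi.$$

**Levels with $2^jkC\le T$.** Apply Lemma B.1 to $(-d_I)$ with $m_j=\lceil T/(2^jkC)\rceil\ge n_j/k$. By (3), the level contributes
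$$\lesssim C\pi\,(\ln(e/\pi)+k)\,V(m_j).$$
Since $2^jm_j\le2m_0$, Lemma 3.2 gives $V(m_j)\lesssim2^{-j/2}V(m_0)$. These levels together contribute $\lesssim C\pi(\ln(e/\pi)+k)V(m_0)$.

**Remaining levels.** They contain at most $4k+1$ blocks in total. By (1) they contribute $\lesssim kC\pi V(1)$.

Adding the contributions and using $kC\,V(m_0)=W(kC)$ proves the lemma. □

### B.3 All Drift Levels

*Proof of Theorem 4.2.* For $k\ge1$, let $C_k$ be the largest integer $C\in[1,2T]$ with $W(kC)\le2^kR_0$. It exists because $W(k)\le kV(T)\le2^kR_0$. For a sequence with drift $D$, let $\kappa$ be the least $k$ with $D\le C_k$. Always $D\le2T$, and $D\le C$ implies $\kappa\le k(C)$. It suffices to find a strategy with
$$R\le c\,2^\kappa R_0\quad\text{on every sequence,}\tag{4}$$
for an absolute constant $c$.

**A Bayesian server.** Fix a finitely supported distribution on sequences, and let $\mathcal F_t$ be generated by $g_1,\dots,g_t$. Choose $w_t$ to minimise $\langle w,\mathbb E_{t-1}\ell_t\rangle$. Comparing $w_t$ with the hindsight optimum on each path gives
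$$\mathbb ER\le\mathbb E\,h\Big(\sum_t(\mathbb E_{t-1}\ell_t-\ell_t)\Big).$$
Decompose
$$\ell_t=g_t+\sum_k(\ell_t-g_t)\mathbf 1[\kappa=k].$$
The sequence $(g_t)$ is adapted, so it contributes at most $2V(T)$. To the $k$th summand apply Lemma B.2 with $C=C_k$ and $\pi=q_k:=\Pr(\kappa=k)$. Using the elementary inequality $q\ln(e/q)\le kq+e^{-k}$, we obtain
$$\mathbb ER\lesssim R_0+\sum_k(2q_k+e^{-k})\,2^kR_0\lesssim R_0\,\mathbb E\,2^\kappa .$$
Thus for every such distribution, some strategy satisfies (4) in expectation, with the same $c$.

**Duality.** We use minimax duality with a sequence-dependent offset, as in Foster et al. (2015). Deterministic strategies form a product of copies of $\mathcal W$, one for each proxy history. This set is convex and compact. For each sequence, $R-c\,2^\kappa R_0$ is a continuous affine function of the strategy.

Given finitely many sequences, the minimax theorem and the previous step yield a strategy satisfying (4) on all of them. The closed sets defined by these constraints therefore have the finite intersection property. By compactness, one strategy satisfies them all. □

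## C PROOF OF THEOREM 4.3

*Proof.* Let $D\le C$. We may assume $JC\ln(eC)\le T$, since otherwise the claim follows from $R\le2T$.

Consider an epoch with budget $\lambda$, length $T'$ and final surplus $S$. The surplus rises by at most $2$ per round, so $S\le12\lambda$. Pad the epoch with zero vectors to length $2^J$.

Each $H_t$ with $t<2^J$ is a linear function plus $\beta^b\lambda\Psi$ for some $b\le J$. Since $\beta^J\ge\frac12$, it is $\lambda/(2L)$-strongly convex. For a dyadic interval $I$, put $g_I=\sum_{t\in I}g_t$ and define
$$z_I=\arg\min\big(H_{\min I-1}+\langle\cdot,g_I\rangle\big),\qquad Q_I=\min\big(H_{\min I-1}+\langle\cdot,g_I\rangle\big)-\min H_{\min I-1}.$$
Strong convexity gives $\|w_t-z_{\{t\}}\|_*\le2L/\lambda$.

**Movement earns surplus.** Let $I$ have left half $l$ and right half $r$. Put $F=H_{\min I-1}+\langle\cdot,g_l\rangle$, which is minimised at $z_l$. The update rule gives $H_{\min r-1}=\beta F$, so $G=\beta F+\langle\cdot,g_r\rangle$ is minimised at $z_r$. Expanding the definitions,
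$$Q_I-Q_l-Q_r=\big[G(z_I)-G(z_r)\big]+(1-\beta)\big[F(z_I)-F(z_l)\big]\ge\frac{\lambda}{8JL}\big(\|z_I-z_r\|_*^2+\|z_I-z_l\|_*^2\big).$$
Sum this over the tree. At the root, $Q_{\rm root}\le\lambda+\min_u\langle u,g_{\rm root}\rangle$. At an unpadded leaf, $Q_{\{t\}}\ge\langle z_{\{t\}},g_t\rangle\ge\langle w_t,g_t\rangle-2L/\lambda$, and padded leaves have $Q_{\{t\}}=0$. Write $I^+$ for the parent of $I$. Since $LT\le\lambda^2$,
$$\frac\lambda{8JL}\sum_{I\ne\rm root}\|z_I-z_{I^+}\|_*^2\le S+3\lambda\le15\lambda.\tag{5}$$
In particular, $S\ge-3\lambda$.

**The cost of drift.** Put $\delta_I=\sum_{t\in I}(\ell_t-g_t)$, so that $\|\delta_I\|\le2\min\{|I|,C\}$. The epoch's regret against $u$ is at most $-S+X$, where
$$X=\sum_t\langle w_t-z_{\{t\}},\delta_{\{t\}}\rangle+\sum_{I\ne\rm root}\langle z_I-z_{I^+},\delta_I\rangle+\langle z_{\rm root}-u,\delta_{\rm root}\rangle.$$
The first sum is at most $4LT'/\lambda\le4\sqrt{LT'}$, and the last term is at most $4C$. Moreover,
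$$\sum_{I\ne\rm root}\|\delta_I\|^2\le\sum_{j<J}\Big(\frac{T'}{2^j}+1\Big)4\min\{2^j,C\}^2\le16CT'+4JC^2 .$$
Cauchy–Schwarz and (5) now give
$$X\lesssim\sqrt{JL(CT'+JC^2)}\lesssim\sqrt C\,\lambda_0.\tag{6}$$

**Summing the epochs.** By (6), $X\le\lambda$ in all but the first $m\lesssim\ln(eC)$ epochs. By Cauchy–Schwarz, the values of $X$ in those $m$ epochs total
$$\lesssim\sqrt{JLm(CT+mJC^2)}\lesssim\sqrt{JLCT\ln(eC)}.$$
It remains to sum $\lambda-S$ over all epochs. A completed epoch contributes at most $-9\lambda$. The final epoch contributes at most four times its own budget. This is cancelled by its predecessor if there is one, and equals $4\lambda_0$ otherwise.

For the running time, store each $H_t$ as a scalar and a vector, together with the prefix sums of the proxies. An update then takes $O(n)$ operations, and the minimiser is a softmax. □

## D PROOFS FOR SECTION 5

*Proof of Theorem 5.1.* Suppose first that $2kC\le T$, and put $m=\lfloor T/(2kC)\rfloor$. Take a $\mathcal Z$-valued martingale difference sequence $d_1,\dots,d_m$, and let $A=C\,\mathbb E\,h(-\sum_bd_b)$. We can make $A$ arbitrarily close to $CV(m)$.

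**The sequence.** There are $k$ phases, each using an independent copy of $(d_b)$. Phase $j$ has strength $\varepsilon_j=2^{j-k}$ and consists of $m$ blocks. Block $b$ has

- $C$ rounds with $(\ell_t,g_t)=(d_b,\,0)$, followed by
- $C$ rounds with $(\ell_t,g_t)=((\varepsilon_j-1)d_b,\ \varepsilon_jd_b)$.

Any remaining rounds are zero. Within a block the accumulated error moves to $Cd_b$ and returns to zero, so $D\le C$.

**What exact feedback forces.** Let $G_j$ be the expectation of $\sum\langle w_t,g_t\rangle$ over phase $j$, and let $P_j=G_1+\dots+G_j$. Let $B_j$ be the expectation of $h(-\sum g_t)$, with the sum taken over the first $j$ phases. The earlier phases are independent of phase $j$ and have mean zero, so Jensen's inequality gives $B_j\ge\varepsilon_jA$.

Consider the sequence that has the same proxies through phase $j$, zero proxies afterwards, and $\ell_t=g_t$ throughout. The server behaves identically through phase $j$, and the drift is zero. Hence
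$$P_j+B_j\le R_\sigma(0).\tag{7}$$

**What the server then loses.** In the first half of a block, $d_b$ has mean zero given everything the server has seen. The server's expected true loss is therefore
$$\sum_{j\le k}\Big(1-\frac1{\varepsilon_j}\Big)G_j=-\sum_{j<k}\frac{P_j}{2\varepsilon_j},$$
by summation by parts and $\varepsilon_k=1$. The true losses and the proxies have the same total, so the comparator's expected loss is $-B_k$. By (7),
$$R_\sigma(C)\ge B_k+\sum_{j<k}\frac{B_j-R_\sigma(0)}{2\varepsilon_j}\ge\frac{kA}2-(2^{k-1}-1)R_\sigma(0).\tag{8}$$
Since $\lceil T/(kC)\rceil\le4m$, subadditivity gives $kCV(m)/2\ge W(kC)/8$.

If $2kC>T$, apply (8) with $C'=\min\{C,\lfloor T/2\rfloor\}$ and $k'=\lfloor T/(2C')\rfloor\le k$. Then $k'C'\ge T/4$, so the positive term is at least $TV(1)/8\ge W(kC)/16$. The all-zero sequence shows $R_\sigma(0)\ge0$, so we may replace $k'$ by $k$ in the negative term. □

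*Proof of Theorem 5.2.* Let $K=k(C)$. If $K\le15$ the claim is immediate. Otherwise take $k=\lceil(K-1)/2\rceil\le K/2$. Minimality of $K$ and Lemma 3.2 give
$$2^{K-1}R_0<W((K-1)C)\le2W(2kC)\le4W(kC).$$
Theorem 5.1 then yields $R_\sigma(C)\ge(2^{K-7}-2^{K/2})R_0\ge2^{-8}\rho(C)$. □

*Proof of Corollary 5.3.* Here $W(d)\asymp T\min\{1,(Ld/T)^{1-\alpha}\}$. Let $K=k(C)$. Its minimality and Lemma 3.2 give $\rho(C)\asymp W(KC)$. Since $W(kC)\lesssim(kC)^{1-\alpha}R_0$, we have $K\lesssim\ln(eC)$.

If $LKC>T$, both sides of the claim are of order $T$. Otherwise $2^K\ge W(KC)/R_0\gtrsim C^{1-\alpha}$, so $K\asymp\ln(eC)$. For experts, use the classical rate $V(m)\asymp\min\{m,\sqrt{m\ln n}\}$. □

## E PROOFS FOR SECTION 6

*Proof of Corollary 6.1.* Run the strategy of Theorem 4.2 on $\Delta([n])$ with $R_0=V(T)$, and follow an agent drawn from $w_t$. Corollary 5.3 gives the rate. □

*Proof of Theorem 6.2.* We realise the construction of Appendix D with ballots. Let $M$ be the power of two in $(C/2,C]$. Put $k=\lfloor\frac14\log_2M\rfloor$ and $m=\lfloor T/(6kM)\rfloor$. The hypotheses give $k,m\ge1$ and $m\gtrsim\ln n$.

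**Ballots.** Use $k$ phases of $m$ blocks, with strengths $\varepsilon_j=2^{j-k}$. Each half of a block consists of $M$ triples of rounds. For each block, draw independent uniform signs $\xi,s_1,\dots,s_n$, and set $d_i=-\xi s_i/2$.

In the first two rounds of a triple, the label and all votes are $+1$. In the third, agent $i$ votes $s_i$ and the label is $\xi\upsilon$, for a sign $\upsilon$ specified below. Throughout the triple, agent $i$ has confidence $\frac56-\frac13\vartheta d_i\in[\frac23,1]$. Here $\vartheta=0$ in the first half of the block and $\vartheta=\varepsilon_j$ in the second. Over a triple, agent $i$ has true loss $\frac12+\upsilon d_i$ and proxy loss $\frac12+\vartheta d_i$.

**Labels.** Each half-block has a bias $\theta$. With $\eta=(1+\theta)/2$ and a fresh uniform $U\in[0,1)$, its $r$th triple uses
$$\upsilon_r=2\big(\lfloor U+r\eta\rfloor-\lfloor U+(r-1)\eta\rfloor\big)-1.$$
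Each $\upsilon_r$ has mean $\theta$, and the partial sums stay within $2$ of $r\theta$. We use two choices of bias.

- In the *honest* sequence, $\theta=\vartheta$.
- In the *misleading* sequence, $\theta=1$ in first halves and $\theta=\varepsilon_j-1$ in second halves.

In both, $M\eta$ is an integer, so the signs in a half-block sum to exactly $M\theta$. The honest sequence has drift at most $2$. The misleading sequence has drift at most $M/2+2\le C$. Unused rounds are filled with correct unanimous votes of confidence $1$, and the same filling lets us stop the honest sequence after any phase.

**Regret.** The server sees the same ballots in both sequences. If it outputs $\hat y$ in a third round, its expected loss there is $\frac12-\frac\theta2\mathbb E[\hat y\xi]$. In a first half, $\mathbb E[\hat y\xi]=0$.

Subtract $\frac12$ per triple from all losses, and let $G_j$ be the server's resulting expected loss in the third rounds of honest phase $j$. The corresponding misleading loss is $(1-1/\varepsilon_j)G_j$. Mistakes in other rounds only increase regret. Hence the derivation of (7) and (8) applies, with $R_\sigma(2)$ in place of $R_\sigma(0)$ and
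$$A=M\,\mathbb E\max_i\sum_{b\le m}(-d_{b,i})\gtrsim M\sqrt{m\ln n}.$$
The last step is the standard lower bound on the expected maximum of $n$ independent random walks of length $m\gtrsim\ln n$.

If $R_\sigma(2)\le C^{1/4}\sqrt{T\ln n}$, then $2^k\le C^{1/4}$ and (8) give
$$R_\sigma(C)\ge c'\sqrt{CT\ln n\,\ln C}-\sqrt{CT\ln n}$$
for an absolute constant $c'>0$. Taking $C_0$ large completes the proof. □

*Proof of Corollary 6.3.* Log loss is jointly convex in $(U_1,\dots,U_n)$. Its regret is therefore at most the sum of the agents' linear regrets for the true gradients $(\hat p^t-e_{y^t})(x_i^t)^\top$. True and proxy gradients have Frobenius norm at most $\sqrt2$, and they differ by $(\hat p_i^t-e_{y^t})(x_i^t)^\top$. Agent $i$'s drift is thus at most $C_i$. On a Euclidean ball of radius $B$, $V(m)\asymp B\sqrt m$. After rescaling, apply Theorem 4.2 and Corollary 5.3 to each agent. □

*Proof of Corollary 6.4.* Let $a_t$ be the delivery in round $t$. Keep a buffer with $b_0=0$, and set
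$$g_t=\frac{b_{t-1}+a_t}{\max\{1,\|b_{t-1}+a_t\|\}},\qquad b_t=b_{t-1}+a_t-g_t.$$
Then $g_t\in\mathcal Z$ and $\|b_t\|\le(\|b_{t-1}\|+\|a_t\|-1)_+$. The deliveries in any $r$ consecutive rounds have total norm at most $r+d$, so $\|b_t\|\le d$. The loss not yet delivered also has norm at most $d$. The drift is therefore at most $2d$, and Theorem 4.2 applies. □
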